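\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\bfa}{\mathbf{A}}
\newcommand{\anorm}[1]{\|#1\|_\alpha}
\newcommand{\upitem}[1]{\item[\textup{(#1)}]}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Short Proofs of Conditional Expectation Bounds\\ and Their Applications in Cryptography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compton bounded the expectation of a $[0,1]$-valued random variable in terms of its averaged conditional expectations with respect to identically distributed, $\beta$-independent random objects. He proved that walks on expander-permutation hybrids supply such objects, and applied these results to one-way functions. We give shorter, self-contained proofs. The bound is the expectation of a pointwise form of the usual union bound, in which an arbitrary $[0,1]$-valued weight can replace the threshold. The hitting property for hybrid graphs follows from a one-step estimate for a single seminorm. In the applications the weight makes tail estimates unnecessary. The security preserving reduction for one-way permutations then follows from one use of the bound, in place of logarithmically many.
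\end{abstract}

\section{Introduction}

Consider a random variable $Z$ with values in $[0,1]$ and random objects $U_0,\ldots,U_{t-1}$ on the same probability space, each distributed as a fixed $U$. Write $W_i=\expec(Z|U_i)$ and $W=(W_0+\cdots+W_{t-1})/t$. We regard $\expec(Z|U_i)$ as a function on the space where $U_i$ takes its values. It is characterized by the identity
\begin{equation}
\label{conddef}
\expec\bigl(Z\,g(U_i)\bigr)=\expec_{U_i}(gW_i)
\end{equation}
for bounded measurable $g$, where $\expec_{U_i}$ is expectation under the distribution $\prob_{U_i}$ of $U_i$.

Let $0\leq\beta\leq1$ and $\alpha=1-\beta$. Compton \cite{compton} calls the $U_i$ {\em $\beta$-independent} if all measurable sets $T_i$ satisfy
$$
\prob\Bigl\{\bigwedge_{i<t}U_i\in T_i\Bigr\}\leq\prod_{i<t}\bigl(\alpha+\beta\,\prob_{U_i}(T_i)\bigr).
$$
Independent objects have this property with $\beta=1$. His main theorem \cite[Theorem~2.1]{compton} says that $\beta$-independence implies, for $0<\varepsilon<1$,
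\begin{equation}
\label{target}
\expec(Z)\leq\bigl(\alpha+\beta\,\prob_U\{W>\varepsilon\}\bigr)^t+t\varepsilon.
\end{equation}
We obtain this from an inequality that involves neither a threshold nor an independence hypothesis: for every measurable $f$ with values in $[0,1]$,
\begin{equation}
\label{weighted}
\expec(Z)\leq\expec\Bigl(\prod_{i<t}f(U_i)\Bigr)+t\,\expec_U\bigl((1-f)W\bigr).
\end{equation}
The indicator of $\{W>\varepsilon\}$ gives (\ref{target}), with $t\varepsilon$ reduced to $t\varepsilon\,\prob_U\{W\leq\varepsilon\}$.

An example shows that equality can then occur. Let the $U_i$ be independent bits, each equal to $1$ with probability $q$, where $0<q<1$, and let $0<\varepsilon<q^{t-1}$. Put $Z=1$ if no bit is $0$, $Z=\varepsilon/q^{t-1}$ if exactly one bit is $0$, and $Z=0$ otherwise. Then $W(0)=\varepsilon<W(1)$ and $\expec(Z)=q^t+t\varepsilon(1-q)$.

Bounds of this type come from Yao's theorem \cite{yao} that a suitable direct power of a weakly one-way function is strongly one-way. The standard proof \cite{goldreich} sorts instances into good and bad by a threshold and takes a union bound over the coordinates. Compton's proof of (\ref{target}) isolates this argument. Lanzenberger and Maurer \cite{lm} give another abstract treatment of direct products, with nearly optimal concrete bounds, and we claim no quantitative improvement on their work.

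It should be said plainly that, for (\ref{target}) alone, the saving here is modest. Compton's proof is already short, and ours rests on the same union bound, written pointwise so that no conditioning on auxiliary events is needed. The larger savings come in verifying the hypothesis of the theorem and in applying it.

The hypothesis is verified in \cite[Theorem~3.5]{compton} for walks that alternate a step in an expander of spectral gap $\beta$ with a permutation of the vertices. This is a version of the hitting property, which goes back to Ajtai, Koml\'os and Szemer\'edi \cite{aks}; see \cite{afwz,mossel} for versions in which the sets vary. The shortest earlier proof we know uses the matrix decomposition in Vadhan's text \cite[Chapter~4]{vadhan}. One writes the transition matrix as $\beta\mathbf{J}+\alpha\mathbf{C}$, with $\mathbf{J}$ the averaging matrix, shows $\|\mathbf{C}\|\leq1$, and bounds the norm of the transition matrix placed between two projections. For varying sets one must then, as Compton does, separate the contributions of adjacent sets, recombine their square roots, and account for the ends of the walk. Our proof has no decomposition, no pairs of sets, and no end cases. It shows that a step constrained to a set of density $\mu$ multiplies
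$$
\bigl(\alpha\,\expec(h^2)+\beta\,\expec(h)^2\bigr)^{1/2}
$$
by at most $\alpha+\beta\mu$, which is exactly the factor required.

The ingredients of this step have appeared before. The quadratic form is that of the operator of Le\'on and Perron \cite{lp}, which Fan, Jiang and Sun \cite{fjs} use in operator norm estimates for nonreversible chains. The closest argument is due to Richelson and Roy \cite[Section~5]{rr}, who follow the expander mixing lemma by the Cauchy--Schwarz inequality, as we do in (\ref{upper}). They also observe that a permutation does not affect the mixing lemma. Their hitting proof treats one set in an undirected graph by cutting the walk in the middle, with a separate calculation for odd lengths. The one-step estimate needs neither symmetry nor cases.

In the applications we take $f(y)$ in (\ref{weighted}) to be the probability that the final inverter succeeds on $y$. This removes the passage between tail probabilities and success probabilities in \cite[Proposition~4.1]{compton}. Moreover, hitting bounds compose by substitution. The security preserving construction of Goldreich et al.\ \cite{gilvz} for permutations has logarithmically many layers, and the proofs in \cite{gilvz,compton} amplify hardness layer by layer. We compose the hitting bounds first and analyze a single inverter. The constructions, and the method of planting a challenge in a larger instance, are those of \cite{yao,gilvz,compton}.

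Section~\ref{bounds} proves the conditional expectation bounds and Section~\ref{betasec} the hitting property. Section~\ref{oneway} translates (\ref{weighted}) into a statement about inverters. Sections~\ref{application} and~\ref{security} give the two applications, and Section~\ref{conclusion} has closing remarks. No result of \cite{compton} is assumed.

\section{Conditional Expectation Bounds}
\label{bounds}

Parts (i) and (ii) of the first theorem contain Theorem~2.1 of \cite{compton}.

\begin{theorem}
\label{mainthm}
Suppose $0\leq Z\leq1$ and $U_i\sim U$ for $i<t$, and let $W$ be the average of the $W_i=\expec(Z|U_i)$. Then \textup{(\ref{weighted})} holds for every measurable $f$ with values in $[0,1]$. In particular, let $\varepsilon>0$ and $q=\prob_U\{W>\varepsilon\}$.
\begin{itemize}
\upitem{i} For independent $U_i$, we have $\expec(Z)\leq q^t+t\varepsilon(1-q)$.
\upitem{ii} For $\beta$-independent $U_i$, we have $\expec(Z)\leq(\alpha+\beta q)^t+t\varepsilon(1-q)$.
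\end{itemize}
\end{theorem}

\begin{proof}
For $z,a_0,\ldots,a_{t-1}\in[0,1]$,
\begin{equation}
\label{pointwise}
z\leq\prod_{i<t}a_i+\sum_{i<t}z(1-a_i).
\end{equation}
Indeed, both sides are affine in each $a_i$, so we may assume $a_i\in\{0,1\}$, and then either the product is $1$ or some summand is $z$. Put $z=Z$ and $a_i=f(U_i)$ and take expectations. By (\ref{conddef}), the result is (\ref{weighted}).

When $f$ is the indicator of $\{W>\varepsilon\}$, the first term on the right of (\ref{weighted}) is at most $(\alpha+\beta q)^t$ by $\beta$-independence, and the second is at most $t\varepsilon(1-q)$. This is (ii), and (i) is the case $\beta=1$.
\end{proof}

\begin{remark}
With $z=1$, (\ref{pointwise}) is the Weierstrass product inequality. As in \cite{compton}, $\beta$-independence is used only with all the sets $T_i$ equal.
\end{remark}

The same inequality gives the version in which the distributions may differ \cite[Theorem~2.2]{compton}. Again $\beta=1$ covers independent objects.

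\begin{theorem}
Suppose $0\leq Z\leq1$, the random objects $U_i$, $i<t$, are $\beta$-independent, and $W_i=\expec(Z|U_i)$. For any positive numbers $\varepsilon_i$,
$$
\expec(Z)\leq\prod_{i<t}\bigl(\alpha+\beta\,\prob_{U_i}\{W_i>\varepsilon_i\}\bigr)+\sum_{i<t}\varepsilon_i.
$$
\end{theorem}

\begin{proof}
Take expectations in (\ref{pointwise}) with $z=Z$ and $a_i$ the indicator of $\{W_i(U_i)>\varepsilon_i\}$. The product is bounded by $\beta$-independence, and by (\ref{conddef}) the $i$-th summand contributes at most $\varepsilon_i$.
\end{proof}

\section{Hybrid Graphs and $\beta$-Independence}
\label{betasec}

Let $\mathcal G$ be a $d$-regular undirected graph on a finite set $V$, with loops and multiple edges allowed. For $h\colon V\to\real$, write $\expec(h)$ and $\sigma(h)$ for the mean and standard deviation under the uniform distribution. The transition matrix $\bfa$ of $\mathcal G$ is symmetric and fixes the constant functions. We call $\mathcal G$ an {\em $\alpha$-expander}, where $0\leq\alpha<1$, if the eigenvalues of $\bfa$ on the functions of mean zero have magnitude at most $\alpha$. As before, $\beta=1-\alpha$.

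Let $F$ be a permutation of $V$. The {\em hybrid graph} has an edge from $u$ to $F(v)$ for each edge of $\mathcal G$ from $u$ to $v$. In a uniformly chosen directed walk $(U_0,\ldots,U_t)$, the vertex $U_0$ is uniform and each step follows a uniformly chosen outgoing edge. The transition operator of this walk is $Kh=\bfa(h\circ F)$. Since $h\circ F$ has the same distribution as $h$,
\begin{equation}
\label{contract}
\expec(Kh)=\expec(h),\qquad\sigma(Kh)\leq\alpha\,\sigma(h).
\end{equation}
The first equation shows that every $U_i$ is uniform.

\begin{theorem}
\label{beta}
Let $(U_0,\ldots,U_t)$ be a uniformly chosen directed walk in the hybrid of an $\alpha$-expander and a permutation. For all $f_0,\ldots,f_t\colon V\to[0,1]$,
$$
\expec\Bigl(\prod_{i\leq t}f_i(U_i)\Bigr)\leq\prod_{i\leq t}\bigl(\alpha+\beta\,\expec(f_i)\bigr).
$$
In particular, the $U_i$ are $\beta$-independent.
\end{theorem}

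\begin{proof}
Define a seminorm by
$$
\anorm{h}^2=\alpha\,\expec(h^2)+\beta\,\expec(h)^2=\expec(h)^2+\alpha\,\sigma(h)^2.
$$
Given $h\colon V\to\real$ and $f\colon V\to[0,1]$, put $g=f\cdot Kh$ and $m=\expec(g\cdot Kh)=\expec(f\cdot(Kh)^2)$. We have $\expec(g^2)\leq m$ because $f^2\leq f$, and $\expec(g)^2\leq\expec(f)\,m$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}
\label{lower}
\anorm{g}^2\leq\bigl(\alpha+\beta\,\expec(f)\bigr)\,m.
\end{equation}
By (\ref{contract}) and Cauchy--Schwarz, first for the covariance and then in $\real^2$,
\begin{equation}
\label{upper}
\begin{split}
m&=\expec(g)\expec(h)+\cov(g,Kh)\\
&\leq\expec(g)\expec(h)+\alpha\,\sigma(g)\sigma(h)\leq\anorm{g}\anorm{h}.
\end{split}
\end{equation}
Together, (\ref{lower}) and (\ref{upper}) give
$$
\anorm{f\cdot Kh}\leq\bigl(\alpha+\beta\,\expec(f)\bigr)\anorm{h}.
$$
By the Markov property, the expectation in the theorem is the mean of the function $f_0\cdot K(f_1\cdot K(\cdots(f_t\cdot K1)\cdots))$. The mean of a function is at most its seminorm, and $\anorm{1}=1$, so $t+1$ uses of the last inequality complete the proof.
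\end{proof}

\section{Inverters and One-Way Functions}
\label{oneway}

Let $F$ be a function on bit strings and $Y=F(X)$, where $X$ is uniform on $\{0,1\}^n$. An {\em inverter} is a randomized algorithm that receives $1^n$ and $Y$. It {\em succeeds} if it returns a preimage of $Y$ in $\{0,1\}^n$. We abbreviate ``probabilistic polynomial time'' to p.p.t.\ and ``for all sufficiently large $n$'' to a.a. A probability is {\em negligible} if it is $n^{-\omega(1)}$.

\begin{definition}
Let $F$ be computable in polynomial time. It is {\em weakly one-way with exponent $c$}, for a positive integer $c$, if every p.p.t.\ inverter succeeds with probability at most $1-n^{-c}$ a.a. It is {\em strongly one-way} if every p.p.t.\ inverter succeeds with negligible probability. It is a {\em permutation} if it permutes each $\{0,1\}^n$.
\end{definition}

Both applications hide an instance of $F$ in an instance of a larger function $F'$. Fix input lengths for the two functions, and let $Y$ and $Y'$ be their values on uniform inputs.

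\begin{definition}
Let $H\colon[0,1]\to[0,1]$ be nondecreasing. A {\em $(t,H)$-embedding} of $F$ in $F'$ consists of maps $U_i\colon\ran(F')\to\ran(F)$, $i<t$, with $U_i(Y')\sim Y$, and two procedures, subject to the following conditions.
\begin{itemize}
\upitem{a} The {\em planting} procedure, given $i$ and $y\in\ran(F)$, samples $Y'$ conditioned on $U_i(Y')=y$.
\upitem{b} The {\em extraction} procedure, given $i$ and $x'$, returns an $x$ with $F(x)=U_i(F'(x'))$.
\upitem{c} Every $f\colon\ran(F)\to[0,1]$ satisfies $\expec\bigl(\prod_{i<t}f(U_i(Y'))\bigr)\leq H\bigl(\expec(f(Y))\bigr)$.
\end{itemize}
The maps $U_i$ need not be efficiently computable.
\end{definition}

Given an embedding and an inverter $G'$ for $F'$, a {\em trial} on input $y$ chooses $i<t$ uniformly, plants $y$ to obtain $y'$, and runs $G'$ on $y'$. If the answer is a preimage of $y'$, the trial extracts a preimage of $y$; otherwise it fails. Let $G_k$ be the inverter for $F$ that makes $k$ independent trials and returns a preimage if any of them finds one.\footnote{To use only fair coins, draw $\lceil\lg t\rceil$ bits and abandon the trial unless they encode some $i<t$. This multiplies the success probability of a trial by a constant in $(1/2,1]$. It costs a factor of at most $2$ in $p_1$ and in the term $t/k$ below, which does not affect the asymptotic conclusions.}

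\begin{proposition}
\label{invert}
For a $(t,H)$-embedding, let $p'$ and $p_k$ be the success probabilities of $G'$ and $G_k$. Then $p_1=p'$, and for every $k\geq1$,
$$
p'\leq H(p_k)+t/k.
$$
\end{proposition}

\begin{proof}
Work on $\ran(F')$ with the distribution of $Y'$, and let $Z(y')$ be the probability that $G'$ succeeds on $y'$. A trial succeeds on $y$ with probability $W(y)$, so $p_1=\expec(W(Y))=\expec(Z)=p'$. The function $f=1-(1-W)^k$ has mean $p_k$ and satisfies $(1-f)W\leq We^{-kW}\leq1/k$. Now apply (\ref{weighted}) and (c).
\end{proof}

\begin{proposition}
\label{compose}
A $(t,H)$-embedding of $F$ in $F'$ and a $(t',H')$-embedding of $F'$ in $F''$ give a $(tt',H'\circ H)$-embedding of $F$ in $F''$. Its planting and extraction procedures are the compositions of the given ones.
\end{proposition}

\begin{proof}
Use the maps $U_i\circ U'_j$, each of which carries the distribution of $Y''$ to that of $Y$. Suppose $U'_j(y'')=y'$ and $U_i(y')=y$. Planting twice takes $y$ to $y''$ with probability
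$$
\frac{\prob\{Y'=y'\}}{\prob\{Y=y\}}\cdot\frac{\prob\{Y''=y''\}}{\prob\{Y'=y'\}}=\frac{\prob\{Y''=y''\}}{\prob\{Y=y\}},
$$
which is (a). Extracting twice gives (b). For (c), apply the bound $H'$ to the function $\prod_{i<t}f\circ U_i$, whose mean is at most $H(\expec(f(Y)))$.
\end{proof}

The functions constructed below are defined only at certain input lengths. The usual padding argument supplies the others.

\begin{proposition}
\label{pad}
Let $n$ range over the positive multiples of a constant $b$. Let $\ell(n)\geq n$ be strictly increasing, polynomially bounded, and computable in time polynomial in $n$. Suppose $F'$ is polynomial time computable on inputs of the lengths $\ell(n)$, and every p.p.t.\ inverter succeeds at length $\ell(n)$ with probability negligible in $n$. Then $F'$ extends to a strongly one-way function, which is a permutation if $F'$ permutes each $\{0,1\}^{\ell(n)}$.
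\end{proposition}

\begin{proof}
For $\ell(n)\leq L<\ell(n+b)$, send an input $xz$ of length $L$, where $|x|=\ell(n)$, to $F'(x)z$. Use the identity on inputs shorter than $\ell(b)$. Given a p.p.t.\ inverter for the extension, attack $y'$ by running it on $y'z$ for every such $L$, with $z$ uniform of length $L-\ell(n)$, and testing the first $\ell(n)$ bits of each answer. This p.p.t.\ inverter for $F'$ succeeds at least as often as the given one does at any of these lengths $L$. Since $L$ is polynomially bounded in $n$, the latter probability is negligible in $L$.
\end{proof}

\section{From Weak to Strong One-Wayness}
\label{application}

We first recover Yao's theorem, with the parameters of \cite[Theorem~5.1]{compton}.

\begin{theorem}
Let $F$ be weakly one-way with exponent $c$, and let $t=n^{c+1}$. Then
$$
F'(x_0\cdots x_{t-1})=(F(x_0),\ldots,F(x_{t-1})),\qquad x_i\in\{0,1\}^n,
$$
extends by padding to a strongly one-way function. If $F$ is a permutation and the outputs are concatenated, the extension is a permutation.
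\end{theorem}

\begin{proof}
The coordinate maps form a $(t,H)$-embedding with $H(p)=p^t$. To plant $y$, fill the other coordinates with independent copies of $Y$; to extract, read the $i$-th block. Let $G'$ be p.p.t., fix a positive integer $a$, and take $k=tn^a$. Then $G_k$ is p.p.t., so Proposition~\ref{invert} gives
$$
p'\leq(1-n^{-c})^t+n^{-a}\leq e^{-n}+n^{-a}\quad\text{a.a.}
$$
Since $a$ is arbitrary, $p'$ is negligible and Proposition~\ref{pad} applies.
\end{proof}

\section{A Security Preserving Reduction for Permutations}
\label{security}

Fix constants $\alpha<1$, $b$, and $d$, with $d$ a power of two. As in \cite{compton}, we assume a {\em fully explicit} family of $d$-regular $\alpha$-expanders, one on $\{0,1\}^n$ for each positive multiple $n$ of $b$. This means that the edges at each vertex are numbered $0,\ldots,d-1$, and that the following {\em rotation function} is computable in polynomial time: $R(u,a)=(v,a')$ when edge $a$ at $u$ is edge $a'$ at $v$. Note that $R$ is a bijection. No edge coloring is assumed.

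Let $F$ permute $\{0,1\}^n$. A {\em state} $(u,a_0,\ldots,a_{t-1})$ consists of a vertex and $t$ edge numbers, and is identified with a string of length $n+t\lg d$. For $i<t$, {\em step $i$} computes $(v,a')=R(u,a_i)$ and replaces $u$ by $F(v)$ and $a_i$ by $a'$. Each step permutes the states. Let $\mathcal R_t(F)$ be the permutation that performs steps $0,\ldots,t-1$ and then reverses the list of edge numbers. This is the construction of \cite{gilvz} in the form given in \cite{compton}.

\begin{lemma}
\label{layer}
There is a $(t,H_t)$-embedding of $F$ in $\mathcal R_t(F)$, where $H_t(p)=(\alpha+\beta p)^t$. Planting and extraction each perform at most $t$ steps.
\end{lemma}

\begin{proof}
Let $U_i(y')$ be the vertex just after step $i$ in the unique computation with output $y'$. On a uniform input, the whole state at that moment is uniform. Thus $U_i$ is uniform, and we can plant $y$ by attaching uniform edge numbers to it and finishing the computation from there. To extract, run the computation on $x'$ and return the argument of $F$ in step $i$. Each step reads a fresh uniform edge number, so $(U_0,\ldots,U_{t-1})$ is a uniform walk in the hybrid graph. Theorem~\ref{beta} gives (c).
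\end{proof}

Now let $F$ be a weakly one-way permutation with exponent $c$. Fix a constant $t\geq2/\beta$ divisible by $b$, and put $s=\lceil c\lg n\rceil$. Let $r=r(n)=\omega(\log n)$ be a positive integer function that is nondecreasing, polynomially bounded, and computable in time polynomial in $n$. For $n$ divisible by $b$, let $F_0$ be the restriction of $F$ to $\{0,1\}^n$ and set
$$
F_{j+1}=\mathcal R_t(F_j)\quad(j<s),\qquad F''=\mathcal R_r(F_s).
$$
Every $F_j$ has input length divisible by $b$, and $F''$ has input length
$$
\ell(n)=n+(st+r)\lg d=n+O(r).
$$
The {\em security} of a function against an inverter is the inverter's running time divided by its success probability.

\begin{theorem}
\label{last}
With the expander family, the weakly one-way permutation $F$, and the parameters just described, the following hold.
\begin{itemize}
\upitem{i} $F''$ extends by padding to a strongly one-way permutation.
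\upitem{ii} Every inverter $G''$ for $F''$ yields an inverter $G$ for $F$ that calls it once. The securities $S''$ of $F''$ against $G''$ and $S$ of $F$ against $G$ satisfy, for large $n$ divisible by $b$,
$$
S''(\ell(n))\leq S(n)\leq n^{O(1)}S''(\ell(n)).
$$
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{layer} and Proposition~\ref{compose} give an $(M,H)$-embedding of $F$ in $F''$, where $M=rt^s=n^{O(1)}$ and $H$ consists of $s$ applications of $H_t$ followed by $H_r$. Evaluating $F_j$ takes $O(t^j)$ evaluations of $F$ and $R$. Hence evaluation of $F''$, planting, and extraction all take polynomial time.

To estimate $H(1-n^{-c})$, put $\delta_0=n^{-c}$ and $1-\delta_{j+1}=H_t(1-\delta_j)$. Since $\beta t\geq2$,
$$
1-\delta_{j+1}=(1-\beta\delta_j)^t\leq e^{-2\delta_j}\leq\frac1{1+2\delta_j},
\qquad\text{so}\qquad
\frac1{\delta_{j+1}}\leq1+\frac1{2\delta_j}.
$$
Therefore $1/\delta_s\leq2+2^{-s}n^c\leq3$, and $H(1-n^{-c})\leq H_r(2/3)=(1-\beta/3)^r$. Let $G''$ succeed with probability $p''$, and form the inverters $G_k$ from it. By Proposition~\ref{invert},
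\begin{equation}
\label{concrete}
p_k\leq1-n^{-c}\quad\text{implies}\quad p''\leq(1-\beta/3)^r+M/k.
\end{equation}

If $G''$ is p.p.t., then so is $G_k$ for $k=Mn^a$ and any fixed positive integer $a$. Thus $p''\leq(1-\beta/3)^r+n^{-a}$ a.a. As $r=\omega(\log n)$ and $a$ is arbitrary, $p''$ is negligible, and Proposition~\ref{pad} gives (i).

For (ii), take $G=G_1$. It succeeds with probability $p''$. It makes one call to $G''$, on a uniformly distributed instance of length $\ell(n)$, and otherwise runs in polynomial time.
\end{proof}

\begin{remark}
Part (ii) is the relation $S(n)\asymp S''(n+\omega(\log n))$ of \cite[Theorem~6.2]{compton}. If $r=O(n)$ and $S''$ is nondecreasing, it gives $S''(n)\leq S(n)\leq n^{O(1)}S''(Cn)$ for a constant $C$. This is the relation $S\asymp S''$ stated there, where such regularity is left implicit.

Inequality (\ref{concrete}) also applies to inverters that are not p.p.t. If $p''\geq2(1-\beta/3)^r$, then $k=\lceil3M/p''\rceil$ trials invert $F$ with probability greater than $1-n^{-c}$, in time $n^{O(1)}S''(\ell(n))$.
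\end{remark}

\section{Conclusion}
\label{conclusion}

The conditional expectation bounds and the hitting property each reduce to one elementary estimate: (\ref{pointwise}) for the former, and the one-step seminorm bound for the latter. The second uses nothing about the Markov operator beyond (\ref{contract}), so the $\alpha$-expander and the permutation may change at every step. Propositions~\ref{invert} and~\ref{compose} make no reference to graphs. They may therefore be of use for other layered constructions in which a challenge can be planted and its solution extracted.

\end{document}
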